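# SHARP LOWER BOUNDS FOR FINITE-STATE IMPORTANCE SAMPLING OF THE GAP RULE IN SEQUENTIAL MULTIPLE TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study importance sampling for the misclassification probability of the gap rule, which selects $m$ signals from $K$ independent streams of i.i.d., light-tailed observations. Song and Fellouris (2016) state that a certain mixture of $m(K-m)$ measures is logarithmically efficient whenever each testing problem is symmetric. We show that this is false, even for Gaussian streams, and give a necessary and sufficient condition. We then show that no small mixture can replace it in general. For all $K$ and $m$, there are symmetric streams for which a logarithmically efficient mixture of i.i.d. laws, or hidden Markov sampler, needs $\binom Km-1$ components or states. This number always suffices. For Gaussian streams we also find the worst-case trade-off as $m$ and $K/m$ tend to infinity: with $\binom Km^{\gamma}$ states, $0\le\gamma\le1$, the best sampler needs $\alpha^{-(1-\gamma+o(1))}$ runs to estimate an error probability $\alpha$ at large thresholds.

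## 1 INTRODUCTION

Siegmund (1976) showed that the error probability of a sequential probability ratio test can be estimated efficiently by simulating under the wrong hypothesis. When $K$ hypotheses are tested together there are exponentially many wrong configurations, and one would like to simulate under only a few of them.

Song and Fellouris (2016) proposed such an algorithm for the *gap rule* (Song and Fellouris 2017). This rule knows the number of signals, $m$, and stops when the $m$ largest log-likelihood ratios exceed all others by a threshold $b$. The algorithm exchanges one signal with one noise stream, chosen at random. Their Theorem 2 asserts that it is logarithmically efficient for independent streams, under a stability condition and the symmetry condition that the two Kullback–Leibler numbers of each stream agree.

The closest later work is Song and Fellouris (2025), which treats general light-tailed random walks and builds on Sadowsky and Bucklew (1990) and Collamore (2002). It shows that one exponential tilt per wrong decision is efficient, and it gives sufficient conditions under which polynomially many tilts are enough, for the gap rule among others. It also proves that an efficient mixture of tilts must contain the optimal tilt of every most likely wrong decision. Its Subsection 4.5 gives an example with too many such decisions, for a different stopping rule.

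In this work we determine how large a sampler the gap rule can require within the assumptions of the 2016 paper. Throughout, the streams are independent and their log-likelihood ratios are random walks with all exponential moments. Our lower bounds apply to every hidden Markov sampler with a given number of states, which includes mixtures of arbitrary i.i.d. laws.

1. For symmetric streams, the single-swap mixture is efficient if and only if the two least informative streams can be chosen with one a signal and the other noise (Theorem 1). Thus Theorem 2 of Song and Fellouris (2016) is false as stated.
2. For Gaussian streams with sufficiently weak signals, an error typically misses *all* the signals, and efficiency requires $\binom{K-m}{m}$ states (Theorem 2).
3. As $m$ and $K/m$ tend to infinity, $\binom Km^\gamma$ states reduce the exponent of the number of runs from $1$ to exactly $1-\gamma$ in the worst Gaussian model (Corollary 1). In this regime, polynomially many states have the same worst-case exponent as plain Monte Carlo.
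4. For all $K$ and $m$, the worst-case number of states needed for efficiency with symmetric streams is exactly $\binom Km-1$ (Theorem 4).

The examples exploit the fact that the rule must separate every selected stream from every unselected one. Separating two weak streams takes a long time, and holding a strong stream on the wrong side for that long is very unlikely. It can therefore be cheaper to make many mistakes than to make one.

Section 2 sets up the problem, and Section 3 treats the single-swap mixture. Sections 4 and 5 give the lower and upper bounds for Gaussian streams. Section 6 gives the extremal example, and Section 7 discusses the scope of the results. Two general lemmas are proved in the Appendix.

## 2 PROBLEM FORMULATION

Let $X_n=(X_n^1,\dots,X_n^K)$, $n\ge1$, be i.i.d. vectors with independent coordinates, and let $\mathcal F_n=\sigma(X_1,\dots,X_n)$. Under $\mathsf P_A$, stream $k$ has density $f_1^k$ if $k\in A$ (a *signal*) and $f_0^k$ otherwise (*noise*). The two densities are distinct and equivalent. We write $\lambda^k(n)$ for the log-likelihood ratio of $f_1^k$ against $f_0^k$ at time $n$, and $\lambda(n)$ for the vector of these statistics. The log-likelihood ratio of $\mathsf P_C$ against $\mathsf P_A$ is
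$$\lambda^{C,A}(n)=\sum_{j\in C\setminus A}\lambda^j(n)-\sum_{k\in A\setminus C}\lambda^k(n).$$

We always assume that $\lambda^k(1)$ has an everywhere finite moment generating function under both hypotheses. Its mean is $\mathcal I_1^k>0$ under $f_1^k$ and $-\mathcal I_0^k<0$ under $f_0^k$. The model is *symmetric* if $\mathcal I_0^k=\mathcal I_1^k=:\mathcal I^k$ for all $k$. Every symmetric model satisfies the assumptions (6)–(7) of Song and Fellouris (2016).

The model is *Gaussian* if each stream tests between two normal means with a common variance. It is then symmetric, and $\lambda^k(1)\sim\mathcal N(\pm\mathcal I^k,2\mathcal I^k)$.

Fix $A$ with $|A|=m$, where $1\le m<K$. The gap rule stops at
$$T_b=\inf\{n\ge1:\lambda^{(m)}(n)-\lambda^{(m+1)}(n)\ge b\},$$
where $\lambda^{(i)}$ is the $i$-th largest statistic, and selects the set $D_b$ of the top $m$ streams. Events that specify $D_b$ are understood to include $\{T_b<\infty\}$. A *wrong decision* is an $m$-set other than $A$, and there are
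$$M:=\binom Km-1$$
of them. We wish to estimate $\alpha(b):=\mathsf P_A(D_b\ne A)$.

A *sampler* $\mathsf Q$ is a family of laws $\mathsf Q_b$ for $(X_n)$ such that $\mathsf P_A\ll\mathsf Q_b$ on the $\mathcal F_{T_b}$-measurable subsets of $\{D_b\neq A\}$. Its estimator and *cost exponent* are
$$Z_b:=\frac{d\mathsf P_A}{d\mathsf Q_b}(\mathcal F_{T_b})\,\mathbb I\{D_b\ne A\},\qquad
\rho_b(\mathsf Q):=\frac{\log\left(\mathsf E_{\mathsf Q_b}[Z_b^2]/\alpha^2(b)\right)}{|\log\alpha(b)|}\ge0 .$$
A fixed relative error requires on the order of $\alpha(b)^{-\rho_b}$ runs. Plain Monte Carlo has $\rho_b=1$, and *logarithmic efficiency* means that $\rho_b\to0$ as $b\to\infty$. By the Cauchy–Schwarz inequality,
$$\mathsf E_{\mathsf Q_b}[Z_b^2]\ \ge\ \frac{\mathsf P_A(G,\ D_b\ne A)^2}{\mathsf Q_b(G)},\qquad G\in\mathcal F_{T_b}.\tag{1}$$

We say that $\mathsf Q$ has *$N$ states* if each $\mathsf Q_b$ can be generated together with hidden variables $S_0,S_1,\dots\in\{1,\dots,N\}$ so that, given the past, the law of $(X_n,S_n)$ depends only on $n$ and $S_{n-1}$. The number $N$ is fixed, but the initial law and the transition kernels may depend on $b$, and the coordinates of $X_n$ may be dependent. A mixture of $N$ i.i.d. laws is the special case $S_n\equiv S_0$.

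## 3 THE SINGLE-SWAP MIXTURE

Call $C=(A\setminus\{k\})\cup\{j\}$, with $k\in A$ and $j\notin A$, a *neighbor* of $A$. The sampler $\widehat{\mathsf P}$ of Song and Fellouris (2016) is the uniform mixture of $\mathsf P_C$ over all neighbors. On an error, some noise statistic exceeds some signal statistic by at least $b$. Hence, as in their Lemma 2,
$$Z_b\le m(K-m)e^{-b},\qquad \alpha(b)\le m(K-m)e^{-b}.\tag{2}$$
For a neighbor $C$ as above, set
$$\kappa(C):=\mathcal I_1^j+\mathcal I_0^k,\qquad g(C):=\min_{i\in C}\mathcal I_1^i+\min_{i\notin C}\mathcal I_0^i\le\kappa(C).$$

**Theorem 1** The sampler $\widehat{\mathsf P}$ is logarithmically efficient if and only if $\kappa(C)=g(C)$ for some neighbor $C$. In a symmetric model, this fails exactly when two streams on the same side of $A$ are both strictly less informative than every stream on the other side.

*Proof.* If $\kappa(C)=g(C)$, Lemma 3 in the Appendix with $\mathsf R=\mathsf P_C$ gives $\alpha(b)\ge e^{-b-o(b)}$. Efficiency then follows from (2).

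Suppose that $\kappa(C)>g(C)$ for every neighbor, and fix one. Either $\mathcal I_1^j>\min_{i\in C}\mathcal I_1^i$ or $\mathcal I_0^k>\min_{i\notin C}\mathcal I_0^i$. In the first case, modify $\mathsf P_C$ by drawing stream $j$ from $(1-x)f_1^j+xf_0^j$. For small $x>0$, the number $g$ in Lemma 3 is still $g(C)$. By convexity, the divergence from $\mathsf P_A$ per step is at most $\kappa(C)-x\mathcal I_1^j$. In the second case, modify stream $k$ in the same way. By Lemma 3, there is therefore an $\eta\in(0,1/3)$ such that, for all neighbors $C$ and all large $b$,
$$\alpha(b)\ge\exp\{-(1-3\eta)\,b\,\kappa(C)/g(C)\}.\tag{3}$$
Let
$$E_C:=\{D_b=C,\ \lambda^{C,A}(T_b)\ge(1-2\eta)\,b\,\kappa(C)/g(C)\}.$$
A change of measure and (3) give $\mathsf P_A(E_C)\le e^{-\eta b}\alpha(b)$.

On the other hand, $\mathsf P_C(E_C^c)\le e^{-cb}$ for some $c>0$ and all large $b$. Indeed, put $n_0=(1-\eta)b/g(C)$. If $E_C$ fails, one of the following occurs:

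- The event $\{D_b=C\}$ fails.
- The difference of the two statistics that define $g(C)$, a random walk with drift $g(C)$, reaches $b$ by time $n_0$.
- The random walk $\lambda^{C,A}$, with drift $\kappa(C)$, is below $(1-2\eta)b\kappa(C)/g(C)$ at some time after $n_0$.

The first is exponentially unlikely by (2) applied to $C$, and the other two by Chernoff's bound.

Now apply (1) to $G=\bigcap_CE_C^c$. We have $\widehat{\mathsf P}(G)\le e^{-cb}$ and $\mathsf P_A(G,D_b\ne A)\sim\alpha(b)$. Since $|\log\alpha(b)|=O(b)$ by (3), we obtain $\liminf\rho_b>0$.

Finally, in a symmetric model, $\kappa(C)=g(C)$ means that $\mathcal I^j\le\mathcal I^i$ for all $i\in A\setminus\{k\}$ and $\mathcal I^k\le\mathcal I^i$ for all $i\notin A\cup\{j\}$. This is impossible if two streams as in the statement exist. Otherwise it holds for the least informative signal $k$ and the least informative noise stream $j$. □

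**Remark 1** The smallest counterexample to Theorem 2 of Song and Fellouris (2016) is a Gaussian model with $K=3$, $A=\{1\}$ and $\mathcal I^1>\mathcal I^2=\mathcal I^3$. The last step of their proof uses $\mathcal I^k+\mathcal I^j\ge\mathcal I^{k_0}+\mathcal I^{j_0}$ for all $k\in C$ and $j\notin C$. For $k=j_0$ and $j\notin A$, this requires $\mathcal I^j\ge\mathcal I^{k_0}$, which was not assumed. If the $\mathcal I^k$ are distinct, the conclusion holds for exactly a fraction $2m(K-m)/(K(K-1))$ of the sets $A$.

## 4 A LOWER BOUND FOR GAUSSIAN STREAMS

In this section $2\le m\le K/2$, and the model is Gaussian with
$$\mathcal I^k=I\ \ (k\in A),\qquad \mathcal I^k=J\ \ (k\notin A),\qquad 32m^2I\le J\le1.\tag{4}$$
Let $\mathcal V$ be the family of $m$-sets disjoint from $A$, and let $M_0:=|\mathcal V|=\binom{K-m}{m}$.

**Lemma 1** Under (4), $\mathsf P_A(D_b=V)=e^{-mb+o(b)}$ for every $V\in\mathcal V$, and every other wrong decision has probability at most $e^{-2mb}$. In particular, $\alpha(b)=e^{-mb+o(b)}$ and $\mathsf P_A(D_b\cap A=\emptyset\mid D_b\ne A)\to1$.

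*Proof.* On $\{D_b=V\}$ we have $\lambda^{V,A}(T_b)\ge mb$, so this event has probability at most $e^{-mb}$. The matching lower bound is Lemma 3 with $\mathsf R=\mathsf P_V$, for which $g=I+J$ and $\kappa=m(I+J)$.

Any other wrong decision selects a signal $k$ and a noise stream $j$, and leaves out a signal $k'$. With $x=2m-\frac12$, consider the random walk
$$W=x(\lambda^k-\lambda^{k'})+\tfrac12(\lambda^j-\lambda^{k'}).$$
On that decision, $W(T_b)\ge2mb$. Moreover,
$$\log\mathsf E_A\,e^{W(1)}=I\left(2x^2+x-\tfrac14\right)-\tfrac J4\le8m^2I-\tfrac J4\le0 .$$
Thus $e^W$ is a supermartingale, and the bound follows. □

**Theorem 2** Assume (4), and let $\mathsf Q$ be any sampler with $N$ states.

(i) The single-swap mixture satisfies $\rho_b(\widehat{\mathsf P})\to1-1/m$.

(ii) If $N<M_0$, then $\liminf_b\rho_b(\mathsf Q)>0$.

(iii) If $K>2m$ and $w:=\log\frac{K-m}m$, then
$$\liminf_{b\to\infty}\rho_b(\mathsf Q)\ \ge\ 1-\frac{\log N}{mw}-\frac3w-\frac1{\sqrt w}-\frac IJ .$$

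*Proof.* (i) The second moment equals $\mathsf E_A[Z_b]$, which is at most $e^{-(m+1)b+o(b)}$ by (2) and Lemma 1. Fix $V\in\mathcal V$ and $\epsilon>0$. Under $\mathsf P_V$ we have $T_b\sim b/(I+J)$, and each difference $\lambda^j-\lambda^k$ with $j\notin A$, $k\in A$ has drift at most $I+J$. Hence $\mathsf P_V(Z_b\ge e^{-(1+\epsilon)b})\to1$. Lemma 3 then gives $\mathsf E_A[Z_b]\ge e^{-(m+1+\epsilon)b-o(b)}$, which proves (i).

Parts (ii) and (iii) follow from one inequality. Divide the observations into consecutive blocks $Y_1,Y_2,\dots$ of length $L$. Suppose that $\phi_V$, $V\in\mathcal V$, are positive functions of a block such that
$$\frac1{M_0}\sum_{V}\phi_V\le1,\qquad \mathsf E_V[\log\phi_V(Y_1)]\ge H\quad\text{for all }V.$$
We claim that
$$\liminf_{b\to\infty}\rho_b(\mathsf Q)\ge\frac{H-\log N}{mL(I+J)}.\tag{5}$$
Let $n_b=\lfloor(1-\epsilon)b/(L(I+J))\rfloor$ and
$$G_V:=\Big\{T_b>Ln_b,\ \ \prod_{i\le n_b}\phi_V(Y_i)\ge e^{(H-\epsilon)n_b}\Big\}\in\mathcal F_{T_b}.$$
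By the law of large numbers, $\mathsf P_V(G_V)\to1$. Lemma 3 therefore gives $\mathsf P_A(G_V,D_b=V)\ge e^{-mb-o(b)}$ for every $V$. By Lemma 4 and Markov's inequality, for each $b$ there is a $V$ with
$$\mathsf Q_b(G_V)\le e^{-(H-\epsilon-\log N)n_b}.$$
Substituting into (1) and letting $\epsilon\to0$ proves (5).

(ii) Take $\phi_V=M_0\,e^{\lambda^{V,A}(L)}/\sum_{U\in\mathcal V}e^{\lambda^{U,A}(L)}$. Since $\log(1+x)\le\sqrt x$,
$$\mathsf E_V\log\phi_V\ge\log M_0-\sum_{U\ne V}\mathsf E_V\,e^{\lambda^{U,V}(L)/2}\ge\log M_0-M_0e^{-LJ/2}.$$
For large $L$ this exceeds $\log N$, and (5) applies.

(iii) Take $L=\lceil w/J\rceil$, so that $v:=LJ\in[w,w+1)$. With $W_j=e^{\lambda^j(L)}$, set
$$\phi_V=\frac{\prod_{j\in V}W_j}{\prod_{j\notin A}(1+e^{-w}W_j)}.$$
Expanding the denominator shows that $\sum_V\phi_V\le e^{mw}\le M_0$.

Under $\mathsf P_V$, a stream $j\in V$ has $\log W_j\sim\mathcal N(v,2v)$. Its contribution to $\mathsf E_V\log\phi_V$ is
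$$w-\mathsf E_V\log(1+e^w/W_j)\ \ge\ w-\log2-\mathsf E_V(v-\log W_j)^+\ \ge\ w-\log 2-\sqrt v .$$
Each remaining noise stream has $\mathsf E_VW_j=1$ and contributes at least $-e^{-w}$. Together, these streams contribute at least $-m$. We may therefore take $H=m(v-3-\sqrt v)$.

Since $v\ge w$, the right side of (5) is at least $x/(1+I/J)$, where
$$x=1-\frac{\log N}{mw}-\frac3w-\frac1{\sqrt w}\le1.$$
If $x\ge0$, this is at least $x-I/J$. If $x<0$, there is nothing to prove. □

**Remark 2** Part (ii) is sharp to within one component. By Lemma 1 and its proof, the uniform mixture of $\mathsf P_A$ and the $\mathsf P_V$, $V\in\mathcal V$, is efficient. For $K=100$ and $m=10$, efficiency needs more than $5\times10^{12}$ states, whereas $\widehat{\mathsf P}$ has $900$. The block length in (iii) is the threshold of the all-or-nothing phenomenon in sparse Gaussian estimation; see, e.g., Niles-Weed and Zadik (2020).

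## 5 A MATCHING UPPER BOUND

We now show that, for large $m$ and $K/m$, no Gaussian model is harder than (4) on this scale. Let $\psi(\theta):=\log\mathsf E_Ae^{\theta\cdot\lambda(1)}$. The *tilt* $\mathsf P^\theta$ is the law whose likelihood ratio against $\mathsf P_A$ on $\mathcal F_n$ is $e^{\theta\cdot\lambda(n)-n\psi(\theta)}$.

For a wrong decision $D$, let $\Theta_D$ be the cone of vectors that are nonnegative on $D$, nonpositive off $D$, and sum to zero. Write $s_D(\theta):=\sum_{k\in D}\theta_k$. Then
$$\theta\cdot\lambda(T_b)\ge s_D(\theta)\,b\quad\text{on }\{D_b=D\},\qquad\theta\in\Theta_D.\tag{6}$$
The next lemma holds for every model of Section 2. It is essentially contained in Song and Fellouris (2025), and we include a proof in the form we need.

**Lemma 2** For each wrong decision $D$ there are $\beta\in\Theta_D$, $t>0$ and $y\in\mathbb R$ such that $\psi(\beta)=0$, $r_D:=s_D(\beta)\ge1$, and $d:=\nabla\psi(\beta)$ satisfies
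$$td_k\ge y\ \ (k\in D),\qquad td_k\le y-1\ \ (k\notin D),\tag{7}$$
with equality whenever $\beta_k\ne0$. Moreover, $\mathsf P_A(D_b=D)=e^{-r_Db+o(b)}$, and the uniform mixture of the $M$ tilts $\mathsf P^\beta$ is logarithmically efficient.

*Proof.* Maximize $s_D$ over $\Theta_D\cap\{\psi\le0\}$. This set is compact, because each $\lambda^k(1)$ takes both signs. For $j\in D\setminus A$ and $k\in A\setminus D$, the difference of unit vectors $e_j-e_k$ is feasible. Hence the maximum is at least $1$, and Slater's condition holds at $(e_j-e_k)/2$.

The Karush–Kuhn–Tucker conditions for $s_D(\theta)-t\psi(\theta)+(y-1)\sum_k\theta_k$ are (7). They exclude $t=0$, so $\psi(\beta)=0$. By (6) and a change of measure, $\mathsf P_A(D_b=D)\le e^{-r_Db}$. The lower bound is Lemma 3 with $\mathsf R=\mathsf P^\beta$, $g=1/t$ and $\kappa=\beta\cdot d=r_D/t$. Finally, the mixture has $Z_b\le Me^{-r_Db}$ on $\{D_b=D\}$, which gives efficiency. □

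**Theorem 3** For each $\epsilon\in(0,1/54]$ there is a constant $C_\epsilon$ with the following property. For every $\gamma\in(0,1]$ and every Gaussian model with $m\le K/2$, there is a uniform mixture $\mathsf Q$ of $N$ tilts such that
$$\log N\le\gamma m\log(K/m)+C_\epsilon(m+\log K),\qquad\limsup_{b\to\infty}\rho_b(\mathsf Q)\le1-\gamma+36\epsilon .$$

*Proof.* Put $\langle\theta,\theta'\rangle=\sum_k\mathcal I^k\theta_k\theta'_k$, with norm $\|\cdot\|$. Let $\sigma_k=1$ for $k\in A$ and $\sigma_k=-1$ otherwise, so that $\psi(\theta)=\|\theta\|^2+\langle\sigma,\theta\rangle$.

Fix a wrong decision $D$, and take $\beta,t,y$ from Lemma 2. Then $\langle\sigma,\beta\rangle=-\|\beta\|^2$, and (7) gives
$$2\beta_k=\Big(\frac y{t\mathcal I^k}-\sigma_k\Big)^+\ \ (k\in D),\qquad 2\beta_k=-\Big(\frac{1-y}{t\mathcal I^k}+\sigma_k\Big)^+\ \ (k\notin D).\tag{8}$$

*Step 1: a tilt that uses only a fraction $\gamma$ of the false discoveries.* Consider the polytope of $\omega\in[0,1]^{D\setminus A}$ such that
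$$\sum_{j\in D\setminus A}(\omega_j-\gamma)\,\big(1,\ \beta_j,\ \mathcal I^j\beta_j,\ \mathcal I^j\beta_j^2\big)=0 .$$
It contains $\omega\equiv\gamma$. A vertex has at most four fractional coordinates, and hence at most $\gamma m+4$ nonzero ones. Take a vertex, set $\omega_k=\gamma$ off $D\setminus A$, and let $u_k=\omega_k\beta_k$. Then $u\in\Theta_D$ and
$$s_D(u)=\gamma r_D,\qquad\|u\|^2\le\langle u,\beta\rangle=-\langle\sigma,u\rangle=\gamma\|\beta\|^2 .$$

*Step 2: every nearby tilt controls $D$.* Let $\delta=18\epsilon\le1/3$ and $\theta=(1-\delta)(\beta+u)\in\Theta_D$. For any $u'$,
$$\psi(u')+\psi(\theta-u')=\|u'\|^2+\|\theta-u'\|^2-(1-\delta)(1+\gamma)\|\beta\|^2 .\tag{9}$$
At $u'=u$, expanding $\theta-u=(1-\delta)\beta-\delta u$ bounds (9) by
$$\big[-\delta(1-\delta)+\gamma\delta(3\delta-1)\big]\|\beta\|^2\le-12\epsilon\|\beta\|^2 .$$
Both $\|u\|$ and $\|\theta-u\|$ are at most $\|\beta\|$. So if $\|u'-u\|\le2\epsilon\|\beta\|$, each squared norm in (9) increases by at most $6\epsilon\|\beta\|^2$, and (9) remains nonpositive.

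Suppose that $\mathsf Q$ is a uniform mixture of $N$ tilts that includes such a $u'$. We use the supermartingale bound of Collamore (2002); see also Song and Fellouris (2025, Theorem 2.2). By (6),
$$\begin{aligned}\mathsf E_{\mathsf Q}[Z_b^2;D_b=D]&\le N\,\mathsf E_A\big[e^{-u'\cdot\lambda(T_b)+T_b\psi(u')};D_b=D\big]\\&\le Ne^{-s_D(\theta)b}\,\mathsf E_A\big[e^{(\theta-u')\cdot\lambda(T_b)-T_b\psi(\theta-u')}\big]\\&\le Ne^{-(1-\delta)(1+\gamma)r_Db}.\end{aligned}$$
If this holds for every $D$, Lemma 2 gives
$$\limsup_b\rho_b\le2-(1-\delta)(1+\gamma)\le1-\gamma+36\epsilon.$$
It remains to construct a small set that contains a suitable $u'$ for every $D$.

*Step 3: $u$ is close to one of few subspaces.* Let $B_0$ consist of $A$ and the $m+\lceil m/\epsilon^2\rceil$ least informative noise streams, or all noise streams if there are fewer. Let $B=B_0\cup\{j\in D\setminus A:\omega_j\ne0\}$. Define $v=u$ on $B$ and
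$$v_j=-\frac\gamma2\Big(\frac{1-y}{t\mathcal I^j}-1\Big)^+,\qquad j\notin B.$$
By (8), $v$ and $u$ can differ only at the at most $m$ indices $j\in D\setminus B$, where $u_j=0$.

For any real $c$, the function $x\mapsto\sqrt x\,(c/x-1)^+$ is nonincreasing on $(0,\infty)$. Thus, for such $j$, we have $\mathcal I^jv_j^2\le\mathcal I^i\beta_i^2$ for every unselected noise stream $i\in B_0$, and there are at least $m/\epsilon^2$ of these. It follows that $\|v-u\|\le\epsilon\|\beta\|$.

The set $\{j\notin B:t\mathcal I^j<1-y\}$ has at most $K+1$ possible values once $B$ is given. The vector $v$ lies in the span of the coordinate vectors of $B$ and the restrictions of $(1)_j$ and $(1/\mathcal I^j)_j$ to this set. That subspace has dimension at most $3m+\lceil m/\epsilon^2\rceil+2$. As $D$ varies, the number of such subspaces is at most
$$(K+1)\sum_{i\le\gamma m+4}\binom Ki\le(K+1)\,e^m(K/m)^{\gamma m+4}.$$

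*Step 4: $\|\beta\|$ has few possible scales.* Let $k$ maximize $\mathcal I^k$ over $D\triangle A$. We claim that
$$\frac{\sqrt{\mathcal I^k}}{2m}\le\|\beta\|\le\sqrt{2m\,\mathcal I^k}.\tag{10}$$
The upper bound follows from the Cauchy–Schwarz inequality and
$$\|\beta\|^2=-\langle\sigma,\beta\rangle\le\sum_{i\in D\triangle A}\mathcal I^i|\beta_i|.$$
For the lower bound, suppose first that $k\in D\setminus A$. If $y\ge0$, then (8) gives $\beta_k\ge1/2$. If $y<0$, then (8) shows that $\beta_k$ is the largest coordinate in $D$, so $\beta_k\ge r_D/m\ge1/m$.

Suppose next that $k\in A\setminus D$. If $y\le1$, then $|\beta_k|\ge1/2$. If $y>1$, all negative coordinates belong to $A\setminus D$ and $\beta_k$ is the most negative, so $|\beta_k|\ge1/m$. This proves (10).

Let $\zeta$ be the power of two with $\|\beta\|\le\zeta<2\|\beta\|$. By (10), it takes $O(K\log(2m))$ values as $D$ varies. For each such value and each subspace from Step 3, take an $\epsilon\zeta/2$-net of the ball of radius $2\zeta$ in that subspace. The volume bound gives a net with at most $(1+8/\epsilon)^{3m+\lceil m/\epsilon^2\rceil+2}$ points.

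The union of these nets has the asserted size. For every $D$, it contains a point within $\epsilon\|\beta\|$ of $v$, and hence within $2\epsilon\|\beta\|$ of $u$. □

Let $\rho^*(K,m,N)$ be the supremum over Gaussian models of the infimum, over samplers with $N$ states, of $\limsup_b\rho_b$.

**Corollary 1** If $m\to\infty$, $K/m\to\infty$ and $\log N/\log\binom Km\to\gamma\in[0,1]$, then
$$\rho^*(K,m,N)\to1-\gamma .$$
The same limit holds if only mixtures of at most $N$ tilts are allowed.

*Proof.* In this regime $\log\binom Km\sim m\log(K/m)\sim mw$, and $m+\log K=o(mw)$. The lower bound is Theorem 2(iii), since $I/J\le1/(32m^2)$. For the upper bound, use $\mathsf P_A$ if $\gamma=0$. Otherwise, apply Theorem 3 with any $\gamma'<\gamma$, and let $\gamma'\uparrow\gamma$ and $\epsilon\downarrow0$. □

## 6 ONE STATE FOR EVERY WRONG DECISION

By Lemma 2, $M$ components always suffice for logarithmic efficiency. The next example shows that not even one can be saved.

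**Theorem 4** For all $1\le m<K$ there is a symmetric model, with at most three letters per stream, in which every sampler with $N<\binom Km-1$ states has $\liminf_b\rho_b>0$.

*Proof.* Let $\ell=K-m$ and $\delta=1/(32\ell M)$. Below, $p>0$ is sufficiently small in terms of $K$ and $m$, and $h=\log(1/p)$.

*The model.* Each stream in $A$ has alphabet $\{-,+\}$, with $f_1(-)=f_0(+)=p/(1+p)$. It is symmetric, and its increments are $\pm h$. Each stream outside $A$ has alphabet $(-,0,+)$, with
$$f_0=(p,\ 1-p-q,\ q),\qquad f_1=(p^2,\ 1-p^2-qe^\delta,\ qe^\delta).$$
Its increments are $-h$, $z$ and $\delta$, where $z=\log\frac{1-p^2-qe^\delta}{1-p-q}$. For such a stream,
$$\mathcal I_1-\mathcal I_0=-(p+p^2)h+q(1+e^\delta)\delta+\big(2-p-p^2-q(1+e^\delta)\big)z .$$
At $q=0$ this is at most $p(2-h)<0$. At $q=\sqrt p$ it equals
$$\sqrt p\,\big[\delta(1+e^\delta)-2(e^\delta-1)\big]+O(ph),$$
which is positive for small $p$ because $\delta/2>\tanh(\delta/2)$. We choose $q\in(0,\sqrt p)$ so that the stream is symmetric. For small $p$ we also have $|z|\le\delta$ and
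$$\delta^{-\ell}\sqrt p\le e^{-3\ell\delta-1}.\tag{11}$$

*One path for each wrong decision.* Let $x_D$ be the observation vector with $+$ at the selected signals, $0$ at the selected noise streams, and $-$ at the $\ell$ unselected streams. These vectors are distinct, and $\mathsf P_A(X_1=x_D)\ge p^\ell e^{-\delta}$ for small $p$.

Since $D$ contains a noise stream, repeating $x_D$ increases the gap by $h+z$ at each step. Put $n_b=\lceil b/(h+z)\rceil$ and $E_D=\{X_1=\dots=X_{n_b}=x_D\}$. On $E_D$ we have $T_b=n_b$ and $D_b=D$. Moreover,
$$\mathsf P_A(E_D)\ge e^{-(\ell h+\delta)n_b}.\tag{12}$$

*An upper bound on $\alpha(b)$.* Suppose that $T_b=n$ and $D_b=D\ne A$. Some selected stream is noise, so its statistic is at most $\delta n$. Every unselected statistic is therefore at most $\delta n-b$.

Let $\nu_k$ count the letters $-$ in stream $k$ up to time $n$. Since $\lambda^k(n)\ge-h\nu_k-\delta n$, each unselected stream has
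$$\nu_k\ge a:=(b-2\delta n)/h .$$
In particular, $a\le n$. At least one unselected stream is a signal. For it, $\lambda^k(n)=h(n-2\nu_k)$, and so $\nu_k\ge(n+a)/2$.

Under $\mathsf P_A$, the $\nu_k$ are independent binomials with success probability at most $p$. Markov's inequality for $(p\delta)^{-\nu_k}$ gives, for $x\ge a$,
$$\mathsf P_A(\nu_k\ge x)\le(1+1/\delta)^n(p\delta)^x\le e^{\delta n}\delta^{a-n}p^x .$$
Multiply over the unselected streams, and use (11) and $n-a\ge(n-b/h)^+$. This yields
$$\mathsf P_A(T_b=n,\ D_b=D)\le e^{-\ell b+3\ell\delta n}\big(\delta^{-\ell}\sqrt p\big)^{n-a}\le e^{-\ell b+3\ell\delta b/h-(n-b/h)^+}.$$
Summing over $n$ and $D$, and using $(h-\delta)(n_b-1)\le b\le2hn_b$, we obtain
$$\alpha(b)\le M(b/h+2)\,e^{-\ell b+3\ell\delta b/h}\le e^{-(\ell h-7\ell\delta)n_b+o(n_b)}.\tag{13}$$

*Conclusion.* Apply Lemma 4 with $L=1$ and $\phi_D=M\,\mathbb I\{X_1=x_D\}$. For each $b$, it gives a wrong decision $D$ with
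$$\mathsf Q_b(E_D)\le(N/M)^{n_b}\le e^{-n_b/M}.$$
By (1), (12) and (13),
$$\frac{\mathsf E_{\mathsf Q_b}[Z_b^2]}{\alpha^2(b)}\ge\exp\Big\{\Big(\frac1M-16\ell\delta\Big)n_b-o(n_b)\Big\}=\exp\Big\{\frac{n_b}{2M}-o(n_b)\Big\}.$$
Since $|\log\alpha(b)|=O(n_b)$ by (12), the proof is complete. □

## 7 DISCUSSION

Our counterexamples concern the error probability at a given set $A$, which is the quantity studied by Song and Fellouris (2016). They do not affect that paper's theorem on the intersection rule or its simulations, which use identical streams. Nor do they prevent calibration against the worst $A$. Indeed, take any $m$-set $C$ and exchange the two streams that define $g(C)$. The resulting set $A$ satisfies the condition of Theorem 1, so $\max_A\alpha(b)=e^{-b+o(b)}$, while (2) bounds the estimator for every $A$.

The lower bounds count states, not running time. A large mixture can have enough structure to be handled quickly; in Remark 2, the likelihood ratio reduces to an elementary symmetric polynomial. Samplers that track the values of the statistics, as in Dupuis and Wang (2007), have unboundedly many states and are not covered. We do not know whether the limit in Corollary 1 remains $1-\gamma$ when the supremum includes non-Gaussian models.

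## A APPENDIX

The first lemma is a standard change-of-measure bound. The second limits how many different behaviors a sampler with $N$ states can sustain.

**Lemma 3** Let $\mathsf R$ be a law under which the $X_n$ are i.i.d., with log-likelihood ratio $\xi(n)$ against $\mathsf P_A$. Suppose that $\xi(1)$ and $\lambda^k(1)$ have finite means $\kappa$ and $d_k$ under $\mathsf R$, and that
$$g:=\min_{k\in D}d_k-\max_{k\notin D}d_k>0$$
for some $m$-set $D$. Then, $\mathsf R$-almost surely, $T_b/b\to1/g$ and $D_b=D$ for all large $b$. If $G_b\in\mathcal F_{T_b}$ and $\mathsf R(G_b)\to1$, then
$$\mathsf P_A(G_b,\ D_b=D)\ge e^{-\kappa b/g-o(b)}.$$

*Proof.* By the strong law, the top $m$ streams are eventually those in $D$, and $(\lambda^{(m)}(n)-\lambda^{(m+1)}(n))/n\to g$. This proves the first assertion and shows that $\xi(T_b)/b\to\kappa/g$. For $\epsilon>0$, a change of measure gives
$$\mathsf P_A(G_b,\ D_b=D)\ge e^{-(\kappa/g+\epsilon)b}\ \mathsf R\big(G_b,\ D_b=D,\ \xi(T_b)\le(\kappa/g+\epsilon)b\big).$$
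The last probability tends to one. □

**Lemma 4** Let $Y_1,Y_2,\dots$ be consecutive blocks of $L$ observations from a law with $N$ states. Let $\{\phi_v\}$ be finitely many nonnegative functions of a block whose average over $v$ is at most $1$ pointwise. Then, for every $n$,
$$\min_v\ \mathsf E\prod_{i\le n}\phi_v(Y_i)\le N^n .$$

*Proof.* Let $a_i(v,s)$ be the expectation of $\phi_v(Y_i)$ when block $i$ starts in state $s$, and let $a_i(v)=\max_sa_i(v,s)$. Successive conditioning gives
$$\mathsf E\prod_{i\le n}\phi_v(Y_i)\le\prod_{i\le n}a_i(v).$$
Since $a_i(v)\le\sum_sa_i(v,s)$, the arithmetic mean of $a_i(v)$ over $v$ is at most $N$, and so is its geometric mean. The geometric mean of $\prod_{i\le n}a_i(v)$ over $v$ is therefore at most $N^n$, and so is its minimum. □

## REFERENCES

Collamore, J. F. 2002. "Importance Sampling Techniques for the Multidimensional Ruin Problem for General Markov Additive Sequences of Random Vectors". *The Annals of Applied Probability* 12 (1): 382–421.

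Dupuis, P., and H. Wang. 2007. "Subsolutions of an Isaacs Equation and Efficient Schemes for Importance Sampling". *Mathematics of Operations Research* 32 (3): 723–757.

Niles-Weed, J., and I. Zadik. 2020. "The All-or-Nothing Phenomenon in Sparse Tensor PCA". In *Advances in Neural Information Processing Systems* 33.

Sadowsky, J. S., and J. A. Bucklew. 1990. "On Large Deviations Theory and Asymptotically Efficient Monte Carlo Estimation". *IEEE Transactions on Information Theory* 36 (3): 579–588.

Siegmund, D. 1976. "Importance Sampling in the Monte Carlo Study of Sequential Tests". *The Annals of Statistics* 4 (4): 673–684.

Song, Y., and G. Fellouris. 2016. "Logarithmically Efficient Simulation for Misclassification Probabilities in Sequential Multiple Testing". In *Proceedings of the 2016 Winter Simulation Conference*.

Song, Y., and G. Fellouris. 2017. "Asymptotically Optimal, Sequential, Multiple Testing Procedures with Prior Information on the Number of Signals". *Electronic Journal of Statistics* 11 (1): 338–363.

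Song, Y., and G. Fellouris. 2025. "Efficient Importance Sampling for Wrong Exit Probabilities over Combinatorially Many Rare Regions". *arXiv:2509.14596*.
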